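\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\cost}{cost}

\title{How far is greedy sparse-plus-low-rank embedding\\ from the Pareto frontier?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse-plus-low-rank matrix embedding replaces an $m\times n$ matrix $A$ by $S+L$, at a cost of $\|S\|_0+(m+n)\rank(L)$ stored values. Tefagh, Jhanwar, and Zarepisheh proposed two greedy algorithms, R-Trust and R2-Trust, to trace the error--cost Pareto frontier in one run. We bound how far a complete run, with exact projections, can be from that frontier.

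R-Trust has no dimension-free guarantee, even on perfectly incoherent inputs. We construct nonnegative $n\times n$ matrices that have an exact embedding of cost $O(n^{7/4})$, with disjointly supported components, on which R-Trust needs $\Omega(n^{11/6})$ values to reach relative error $10\%$. The cause is its apparently free step of zeroing the residual on all previously selected positions. R2-Trust does have a dimension-free guarantee. Against any embedding whose components have Frobenius norm $O(\|A\|)$ and which costs at least one batch, it comes within $\epsilon^2\|A\|^2$ of the squared error at $O(\epsilon^{-2}\log(1/\epsilon))$ times the cost. The exponent $2$ is optimal for every batch size, already for nonnegative inputs that are exactly sparse. The bound on the components cannot be dropped: the Sylvester--Hadamard matrix has an exact embedding of cost $O(n^{1.793})$, while both algorithms need $\Omega(n^2)$ values on a slight row scaling of it.
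\end{abstract}

\noindent\textbf{Keywords.} sparse plus low-rank, matrix embedding, greedy algorithms, matching pursuit, lower bounds, matrix rigidity

\section{Introduction}\label{sec:intro}

Writing a large matrix as a sparse part plus a low-rank part reduces the cost of storing and applying it. Motivated by dose-influence matrices in radiotherapy, Tefagh, Jhanwar, and Zarepisheh~\cite{TJZ} posed this as a bi-objective problem, called \emph{sparse-plus-low-rank matrix embedding} (SLME). For $A\in\mathbb{R}^{m\times n}$, the two objectives are the Frobenius-norm error $\|A-S-L\|$ and
\begin{equation}\label{eq:cost}
\cost(S,L)=\|S\|_0+(m+n)\rank(L).
\end{equation}
Their algorithm R-Trust repeatedly adds either one rank-one term or $m+n$ entries, whichever reduces the error more. R2-Trust works in batches and also refits, or \emph{rectifies}, the low-rank part. Each run is meant to approximate the whole Pareto frontier.

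The analysis in~\cite{TJZ} does not compare a run with the frontier. It shows that each step removes at least a $1/\min\{m,n\}$ fraction of the squared error. It also gives better bounds for a single step when the residual is nonnegative, or is an incoherent sum of a sparse and a low-rank matrix. Later residuals need not keep these properties, and rectification is left out of the analysis. This leaves a basic question: if $A$ has a cheap, well-behaved embedding, how much more does a greedy run store?

The answer depends on details of the algorithms that look minor. After each sparse step, R-Trust zeroes the residual on every position selected so far. This uses no storage and can only lower the current error \cite[Remark~4.4]{TJZ}. We show that it can nevertheless raise the final cost by a power of the dimension. R2-Trust is immune to this effect, and we determine its worst-case overhead up to a logarithm. Table~\ref{tab:summary} collects the bounds.

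\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Algorithm (exact projections) & Lower bound & Upper bound\\
\midrule
R-Trust & $\Omega(n^{1/12})$ at $\epsilon=0.1$ & none free of the dimension\\
R-Trust without re-zeroing & $\Omega(\epsilon^{-2})$ & $O(\epsilon^{-6})$\\
R2-Trust, any batch size & $\Omega(\epsilon^{-2})$ & $O(\epsilon^{-2}\log(1/\epsilon))$\\
\bottomrule
\end{tabular}
\caption{Worst-case cost of reaching relative error $\epsilon\le1/4$, divided by the cost of an exact embedding $A=S^*+L^*$. That embedding has $\|S^*\|,\|L^*\|=O(\|A\|)$ and costs at least one batch. The $O(\epsilon^{-6})$ entry follows from~\cite{DT}.}
\label{tab:summary}
\end{table}

\medskip\noindent\textbf{Contributions.}
\begin{itemize}
\item \emph{A polynomial gap for R-Trust.} At relative error $10\%$, R-Trust can be a factor $\Omega(n^{1/12})$ from the frontier (Theorem~\ref{thm:rtrust}). The input is nonnegative and its two components have disjoint supports. Both favorable hypotheses of~\cite{TJZ} therefore hold at once.
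\item \emph{The optimal exponent for R2-Trust.} We give a guarantee for the rectified algorithm on arbitrary inputs, against embeddings with bounded components (Theorem~\ref{thm:upper}). We match it up to a logarithm with an input that is exactly sparse (Theorem~\ref{thm:lower}). On that input, greedy selection stores $\Omega(\epsilon^{-2})$ times as much as plain thresholding.
\item \emph{The role of large components.} The Sylvester--Hadamard matrix is the worst case for a single step in~\cite{TJZ}. We show that it has an exact embedding of cost at most $3n^{\log_412}$ (Proposition~\ref{prop:hadamard}). Consequently, the guarantee for R2-Trust must depend on the size of the components.
\end{itemize}

All results use the cost~\eqref{eq:cost}, which charges the low-rank factors as dense. Our examples are very large and contain zero blocks. They limit what can be proved, and make no prediction about clinical matrices. We do not analyze the randomized variant R3-Trust.

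Section~\ref{sec:background} recalls the algorithms and earlier work. Section~\ref{sec:family} builds a family of matrices on which a run can be followed exactly. Section~\ref{sec:analysis} proves the bounds, and Section~\ref{sec:conclusion} lists what remains open.

\section{Background and related methods}\label{sec:background}

Throughout, $\|\cdot\|$ is the Frobenius norm, $\circ$ is the entrywise product, and $\mu=m+n$. The matrix $\cP_\Omega(X)$ keeps the entries of $X$ in $\Omega$, and $\cP_j(X)$ keeps $j$ entries of largest magnitude. We write $[X]_j$ for a rank-$j$ truncated singular value decomposition (SVD). All results hold however ties are broken.

\subsection{The greedy algorithms}

\textbf{R-Trust} \cite[Algorithm~1]{TJZ} starts from $R=A$, $L=0$, and $\Omega=\emptyset$. If $\|\cP_\mu(R)\|>\sigma_1(R)$, it takes a \emph{sparse step}: it adds the support of $\cP_\mu(R)$ to $\Omega$ and sets
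\[
R\gets R-\cP_\Omega(R).
\]
We call the use of all of $\Omega$ here \emph{re-zeroing}. Otherwise it takes a \emph{low-rank step}, which moves $[R]_1$ from $R$ to $L$. At any stage the output is $(\cP_\Omega(A-L),L)$, and its error is $\|R-\cP_\Omega(R)\|$. The batch size is $k=1$.

\medskip\noindent\textbf{R2-Trust} \cite[Algorithm~2]{TJZ} has a batch size $k$ with $k\mu\le mn$. With exact projections, it maintains a matrix $S$ supported on $\Omega$ and an integer $\varrho$, both initially zero, together with
\[
L=[A-S]_\varrho,\qquad R=A-S-L.
\]
Let $\tilde\Omega$ be the union of $\Omega$ and the positions of the $k\mu$ largest-magnitude entries of $R$. If $\|\cP_{\tilde\Omega}(R)\|>\|[R]_k\|$, the algorithm sets $\Omega\gets\tilde\Omega$ and $S\gets S+\cP_{\tilde\Omega}(R)$, and recomputes $L$. Otherwise it moves $[R]_k$ to $L$ and increases $\varrho$ by $k$. On termination it resets $S$ to $\cP_\Omega(A-L)$, which cannot increase the error.

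In both algorithms, each stored rank-one term costs $\mu$, and the number of such terms never decreases. After $t$ iterations the cost is at most $tk\mu$.

We compare a run with an arbitrary pair $(S^*,L^*)$, described by
\begin{equation}\label{eq:comparator}
C^*=\cost(S^*,L^*),\qquad \eta=\|A-S^*-L^*\|,\qquad \kappa^2=\frac{\|S^*\|^2+\|L^*\|^2}{\|A\|^2}.
\end{equation}
The incoherence measure of \cite[Theorem~4.14]{TJZ} is the fraction $\beta$ of $\|L^*\|^2$ that lies on the support of $S^*$. Since $|\langle S^*,L^*\rangle|\le\sqrt\beta\,\|S^*\|\|L^*\|$, an exact embedding with $\beta<1$ has $\kappa^2\le1/(1-\sqrt\beta)$. If its components have disjoint supports, then $\kappa=1$.

\subsection{Related results}

\textbf{Greedy approximation.} Without re-zeroing, R-Trust is matching pursuit~\cite{MZ} over the rank-one and the $\mu$-sparse matrices. On the convex hull of a dictionary, matching pursuit has error $O(t^{-1/6})$ after $t$ steps~\cite{DT}. The sharp exponent over all dictionaries is about $0.182$~\cite{KS}. Refitting all coefficients gives $O(t^{-1/2})$~\cite{DT}, and this extends to arbitrary targets~\cite{BCDD}. These results cover neither algorithm above, because each refits only in part. R2-Trust does one sweep of the alternating scheme of GoDec~\cite{ZT} per sparse step, in the spirit of gradient pursuit~\cite{BD}. The splitting argument and the final recursion in our upper bound are standard in this literature; the additional ingredient is a bound on the growth of $S$.

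Known lower bounds, such as those of~\cite{KS,ABFMRZ}, are free to design the dictionary. Here the dictionary is fixed, and the algorithm sees every rank-one matrix and every sparse pattern. For sparse parts made of whole rows, a non-greedy method with lower-bound certificates appears in~\cite{Sz}.

\medskip\noindent\textbf{Rigidity.} The components of a good approximation can be much larger than their sum~\cite{TTV}. Alman and Williams~\cite{AW} showed by polynomial interpolation that Sylvester--Hadamard matrices are not rigid. Their theorem yields an exact embedding of cost $O(n^{2-c})$ for some $c>0$. Proposition~\ref{prop:hadamard} gives an explicit exponent by a different argument, related to Razborov's approximation of OR by random parities~\cite{Ra}.

\section{A family of matrices with explicit SVDs}\label{sec:family}

To follow a run, we need a space of matrices that is closed under re-zeroing and in which every SVD is known. We obtain one from the Fourier expansion of the indicator of a subspace.

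Let $N=2^D$, and let $\cB$ be a linear space of $D\times D$ matrices over $\F$, with dual space $\cB^*$. Index rows and columns by $\F^D\times\cB^*$, a set of size $M=N|\cB|$. For $B\in\cB$, define
\[
F_B\big((x,a),(y,b)\big)=(-1)^{x^TBy+a(B)+b(B)},\qquad r_B=2^{\rank_{\F}B}.
\]
Then $F_B\circ F_{B'}=F_{B+B'}$. We identify a word $c\in\F^D$ with the diagonal matrix $\operatorname{diag}(c)$. Thus $r_c=2^{|c|}$, where $|c|$ is the Hamming weight. The all-ones word is $\one$.

To separate singular values, fix weights $\delta_x>0$ for $x\in\F^D$, whose squares lie in $[1,1.01]$ and are linearly independent over $\mathbb{Q}$. Let $\Lambda$ be the diagonal matrix that multiplies row $(x,a)$ by $\delta_x$, and put $G_B=\Lambda F_B$. All the $G_B$ have the same squared norm $\omega\in[M^2,1.01M^2]$.

The subspace $\{x:x^TB=0\}$ has $r_B$ cosets. For each coset $K$, let $G_{B,K}$ keep the rows of $G_B$ with $x\in K$ and be zero elsewhere. We call $f\,G_{B,K}$ a \emph{piece} of $f\,G_B$.

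\begin{lemma}\label{lem:svd}
Let $X=\sum_{B\in\cB}f_BG_B$.
\begin{enumerate}
\item[(a)] The nonzero pieces form an SVD of $X$. Each of the $r_B$ pieces of $f_BG_B$ has squared singular value between $f_B^2M^2/r_B$ and $1.01f_B^2M^2/r_B$.
\item[(b)] If the $f_B$ are rational, the nonzero pieces with diagonal $B$ have distinct singular values.
\item[(c)] In any sum of distinct pieces, every squared entry is at most $1.01\big(\sum_B|f_B|\big)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The vector $\xi=B^Tx$ is constant on $K$, and differs between cosets. Hence $G_{B,K}=pq^T$, where
\[
p(x,a)=\delta_x\,[x\in K]\,(-1)^{a(B)},\qquad q(y,b)=(-1)^{\xi\cdot y+b(B)}.
\]
The vectors $q$ are distinct characters, so they are orthogonal. Two vectors $p$ with different $B$ are orthogonal, by summing over $a$. Two with the same $B$ have disjoint supports. The squared singular value is therefore
\[
f_B^2\,M\,|\cB|\sum_{x\in K}\delta_x^2,\qquad\text{where } |K|=N/r_B.
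\]
This proves (a). For diagonal $B$, the set $K$ determines $B$, so (b) follows from the independence of the $\delta_x^2$. Part (c) holds because the pieces of one $G_B$ occupy disjoint rows.
\end{proof}

For a subspace $\cC\subseteq\cB$, define
\begin{equation}\label{eq:indicator}
E_\cC=\frac1{|\cC|}\sum_{B\in\cC}F_B.
\end{equation}

\begin{lemma}\label{lem:mask}
$E_\cC$ is a zero-one matrix with $M/|\cC|$ ones in every row. Its support $\Omega_\cC$ is the set of positions at which $F_B=1$ for all $B\in\cC$. In particular,
\begin{equation}\label{eq:rezero}
\cP_{\Omega_\cC}\Big(\sum_{B\in\cC}f_BG_B\Big)=\Big(\sum_{B\in\cC}f_B\Big)\frac1{|\cC|}\sum_{B\in\cC}G_B.
\end{equation}
\end{lemma}

\begin{proof}
At a fixed position, $B\mapsto F_B$ is a character of $\cC$. Its average is $1$ if it is trivial and $0$ otherwise. For fixed $x,a,y$, it is trivial for exactly a $1/|\cC|$ fraction of the $b$. Both sides of~\eqref{eq:rezero} equal $(\sum_Bf_B)\Lambda E_\cC$.
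\end{proof}

We will choose $\cC$ so that only a few terms of~\eqref{eq:indicator} have large rank. The usual Gilbert--Varshamov argument provides such a space.

\begin{lemma}\label{lem:code}
Let $\cU\subseteq\F^D$ be a subspace containing $\one$. Let $\ell\ge\dim\cU$ and $1\le d\le D/2$ be integers with
\[
2^\ell\exp\big(-2(D/2-d)^2/D\big)<1.
\]
Then some $\ell$-dimensional subspace $\cC\supseteq\cU$ has $r_c\le N/2^d$ for all $c\in\cC\setminus\cU$.
\end{lemma}

\begin{proof}
Add $\ell-\dim\cU$ independent uniform generators to $\cU$. There are fewer than $2^\ell$ combinations that use a new generator, and each is uniform. By Hoeffding's inequality and a union bound, for some choice they all have at least $d$ zero coordinates. None of them then equals $\one$, so the new generators are independent modulo $\cU$.
\end{proof}

\section{Convergence analysis}\label{sec:analysis}

\subsection{R-Trust}

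The mechanism behind our first result is visible in~\eqref{eq:rezero}. Suppose that $\Omega_\cC$ has been selected and that the residual is a single term $G_v$. Re-zeroing subtracts a small multiple of every $G_c$ with $c\in\cC$. Low-rank steps promptly remove the terms of small rank. The terms of large rank have tiny singular values, so they stay. Each repetition is cheap, and the repetitions build up a constant multiple of $G_\one$. This term has a Hadamard matrix as a Kronecker factor, and it is absent from the input.

\begin{theorem}[a polynomial gap at constant error]\label{thm:rtrust}
For infinitely many $n$ there is an $n\times n$ matrix $A=S^*+L^*$ with the following properties.
\begin{enumerate}
\item[(a)] $S^*$ and $L^*$ are nonnegative and have disjoint supports.
\item[(b)] $\cost(S^*,L^*)=O(n^{7/4})$.
\item[(c)] Every output of R-Trust with error at most $0.1\|A\|$ has cost $\Omega(n^{11/6})$.
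\end{enumerate}
\end{theorem}

\begin{proof}
Let $\ell$ be a sufficiently large even integer. Put $Q=2^\ell$ and $D=10\ell$, so that $N=Q^{10}$.

\medskip\noindent\emph{The words.}
Choose $u,w\in\F^D$ with disjoint supports, $|u|=2$, and $|w|=\ell-12$. Apply Lemma~\ref{lem:code} with $\cU=\operatorname{span}(\one,u,w)$ and $d=3\ell+3$. Its hypothesis holds for large $\ell$, because $\ln2<0.8$. In the resulting space $\cC$, call the four words
\[
z=\one,\qquad z'=\one+u,\qquad v=\one+w,\qquad v'=\one+w+u
\]
\emph{expensive}. They satisfy
\[
r_z=N,\qquad r_{z'}=N/4,\qquad r_v=2^{12}N/Q,\qquad r_{v'}=2^{10}N/Q.
\]
Call every other word of $\cC$ \emph{cheap}. All cheap words, including $0,u,w,u+w$, have $r_c\le N/(8Q^3)$. Let $\cC_0$ be a hyperplane of $\cC$ that contains $u$ and $w$ but not $\one$. All its words are cheap.

Let $J$ have ones on the superdiagonal and zeros elsewhere. Put $\cB=\cC\oplus\operatorname{span}(J)$, so that $M=2QN$. Deleting the first column and last row of $J+c$ leaves a unit triangular matrix. Hence $r_{J+c}\ge N/2$ for all $c\in\cC$.

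\medskip\noindent\emph{The matrix.}
Set
\[
n=\frac{Q^{12}}{32}\ge2M,\qquad \mu=2n=\frac{M^2}{64N},\qquad \lambda=\frac{\sqrt Q}2,\qquad h=\sqrt{\frac Q{32}}.
\]
The matrix $A$ is block diagonal, with a \emph{core} of order $M$, a \emph{reservoir} of order $n/2$, and a zero block. The core is $S_0+L_0$, where
\begin{align*}
S_0&=\lambda\Lambda\,(E_{\cC_0}+F_J\circ E_\cC)=Q^{-1/2}\sum_{c\in\cC_0}G_c+\tfrac12Q^{-1/2}\sum_{c\in\cC}G_{J+c},\\
L_0&=\Lambda\big((F_0-F_u)\circ(F_0+F_v)\big)=G_0-G_u+G_v-G_{v'}.
\end{align*}
The reservoir is $h$ times a zero-one matrix with $4Q$ ones in every row and column. It has $Q\mu$ nonzero entries. Let $S^*$ consist of $S_0$ and the reservoir, and let $L^*$ consist of $L_0$.

Since $\Omega_\cC\subseteq\Omega_{\cC_0}$, the matrix $S_0$ is nonnegative and supported in $\Omega_{\cC_0}$. The matrix $F_0$ has all entries equal to $1$, so $L_0$ is nonnegative. It vanishes on $\Omega_{\cC_0}$, where $F_u=1$. This proves (a). For (b),
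\[
\cost(S^*,L^*)\le\frac{2M^2}Q+Q\mu+\mu\,(1+4+r_v+r_{v'})\le2^{14}\,\frac{\mu N}Q=O(n^{7/4}).
\]
The $G_B$ are orthogonal and the two components have disjoint supports. Therefore
\begin{equation}\label{eq:normA}
\|A\|^2=\big(\tfrac12+\tfrac14+4\big)\omega+Q\mu h^2\le(4.75+1/Q)\,\omega.
\end{equation}

\medskip\noindent\emph{Scores.}
Define the \emph{score} of a singular value $\sigma$ as $\sigma^2/\mu$. Define the \emph{sparse score} as $\|\cP_\mu(R)\|^2/\mu$; it is at most the largest squared entry of $R$. R-Trust takes the step with the highest score. By Lemma~\ref{lem:svd}(a), the pieces of $fG_B$ have the following scores, up to a factor in $[1,1.01]$:
\begin{equation}\label{eq:scores}
\begin{array}{c|cccccc}
B&\text{cheap}&v'&v&z'&z&J+c\\\hline
\text{score}&\ge512Q^3f^2&Qf^2/16&Qf^2/64&256f^2&64f^2&\le128f^2
\end{array}
\end{equation}
The reservoir has spectral norm at most $4Qh$, also after some of its entries are zeroed. Its singular values thus have score below $1/Q$, and they will never be selected. All coefficients in the core will be rational. By Lemma~\ref{lem:svd}(b), each low-rank step below removes exactly one piece.

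We follow the run through four phases.

\medskip\noindent\emph{Phase 1: the terms in $\cC_0$ are removed.}
Each $c\in\cC_0$ has a coefficient of magnitude at least $Q^{-1/2}$, so its pieces score at least $512Q^2$. All other pieces score less than $Q$. The coefficients have absolute sum at most $\sqrt Q+4$, so the sparse score is at most $2Q$ by Lemma~\ref{lem:svd}(c). Low-rank steps therefore remove exactly the pieces from $\cC_0$. The residual core becomes
\[
\lambda\Lambda(F_J\circ E_\cC)+G_v-G_{v'}.
\]

\medskip\noindent\emph{Phase 2: the set $\Omega_\cC$ is selected.}
The matrix $G_v-G_{v'}$ vanishes on $\Omega_\cC$, and its entries have magnitude less than $3$. On $\Omega_\cC$, the residual has magnitude $\lambda\delta_x>h$. These are its largest entries, and they give a sparse score of at least $Q/4$.

Each value of $x$ accounts for $2M$ positions of $\Omega_\cC$. Moreover, $\mu/(2M)=Q/64$ is an integer dividing $N$. A sparse step therefore deletes whole rows of the term $\lambda\Lambda(F_J\circ E_\cC)$, which cannot increase its spectral norm. By~\eqref{eq:scores} and the triangle inequality, the leading singular value has score at most
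\[
\Big(\sqrt{33/Q}+\sqrt{1.01\,Q/16}\Big)^2<Q/4
\]
throughout. So sparse steps continue until $\Omega=\Omega_\cC$. The residual core is then $G_v-G_{v'}$.

\medskip\noindent\emph{Phase 3: re-zeroing builds up $G_z$.}
From now on, the coefficients in the core will have absolute sum at most $2.5$. Hence
\begin{equation}\label{eq:seven}
\text{every squared entry of the residual core is less than }7.
\end{equation}
While the reservoir is nonempty, the sparse score is thus $h^2=Q/32$, and a sparse step selects $\mu$ reservoir entries. The pieces of $G_{v'}$ score at least $Q/16$, and those of $G_v$ at most $1.01Q/64$. So $G_{v'}$ is removed first. The core is now $X(0)$, where
\[
X(\gamma)=G_v-\gamma\,(G_v+G_{v'}+G_z+G_{z'}).
\]

Put $\alpha_j=(1-4/Q)^j$ and $\gamma_j=(1-\alpha_j)/4$. For $j\le Q$ we have $\alpha_j\ge1/64$, because $e^{-4}>1/64$ and $Q$ is large. Suppose that the core is $X(\gamma_j)$, with $j<Q$, and that the reservoir has $(Q-j)\mu$ entries left.

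For $0\le\gamma\le1/4$, every piece of $X(\gamma)$ scores at most $1.01Q/64$. The next step is therefore sparse. It takes $\mu$ reservoir entries and re-zeroes $\Omega_\cC$. The coefficients of $X(\gamma_j)$ sum to $\alpha_j$, and $\gamma_j+\alpha_j/Q=\gamma_{j+1}$. By~\eqref{eq:rezero}, the core becomes
\[
X(\gamma_{j+1})-\frac{\alpha_j}Q\sum_{c\text{ cheap}}G_c.
\]
Its coefficients have absolute sum at most $1+2\gamma_{j+1}+1\le2.5$, as required for~\eqref{eq:seven}. The cheap pieces score at least $512Q\alpha_j^2\ge Q/8$, which exceeds every other score. Low-rank steps remove all of them and leave $X(\gamma_{j+1})$.

By induction, the reservoir is empty after $Q$ rounds, and the core is $X(\gamma)$ with $\gamma=\gamma_Q$. Since $\alpha_Q\le e^{-4}$, we have $0.06\le\gamma^2\le1/16$.

\medskip\noindent\emph{Phase 4: a long sequence of low-rank steps.}
The sparse score is now below $7$, by~\eqref{eq:seven}. The pieces from $z$ score below $5$, while those from $v$, $v'$, and $z'$ score above $15$. Low-rank steps therefore remove all the latter pieces and leave the residual $-\gamma G_z$. At this point at least $r_{z'}=N/4$ rank-one terms are stored.

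\medskip\noindent\emph{The error.}
The norm of $R$ never increases, so $\|R\|^2\ge0.06\,\omega$ up to the end of Phase~4. In Phases 1 and 2, $\cP_\Omega(R)=0$. Afterwards $R$ vanishes on the selected reservoir positions, and~\eqref{eq:seven} gives $\|\cP_\Omega(R)\|^2\le7M^2/Q$. By~\eqref{eq:normA}, every output up to the end of Phase~4 has squared relative error at least
\[
\frac{0.06-7/Q}{4.75+1/Q}>0.01.
\]
Every later output costs at least $\mu N/4=\Omega(n^{11/6})$. This proves (c).
\end{proof}

To confirm that re-zeroing is responsible, we record what happens without it. The following lemma is also used for R2-Trust.

\begin{lemma}\label{lem:split}
With the notation~\eqref{eq:comparator}, put $\Gamma^2=\kappa^2\|A\|^2\big(C^*/(k\mu)+2\big)$. Then every matrix $R$ satisfies
\[
\langle R,S^*+L^*\rangle\le\Gamma\,\max\big\{\|\cP_{k\mu}(R)\|,\ \|[R]_k\|\big\}.
\]
\end{lemma}

\begin{proof}
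Split the entries of $S^*$ into groups of at most $k\mu$, and the SVD of $L^*$ into groups of at most $k$ terms. This gives at most $C^*/(k\mu)+2$ matrices $X_i$, with $\sum_i\|X_i\|^2=\kappa^2\|A\|^2$. Hence $\sum_i\|X_i\|\le\Gamma$. Each $\langle R,X_i\rangle$ is at most $\|X_i\|$ times the stated maximum.
\end{proof}

\begin{proposition}[no re-zeroing; the argument of~\cite{DT}]\label{prop:mp}
Modify R-Trust so that a sparse step subtracts only $\cP_\mu(R)$. If $A=S^*+L^*\ne0$ and $0<\epsilon<1$, the modified algorithm reaches error $\epsilon\|A\|$ at cost at most $\mu+\kappa^2(C^*+2\mu)\epsilon^{-6}$.
\end{proposition}

\begin{proof}
Normalize $\|A\|=1$. Let $e_t=\|R_t\|^2$, let $\Delta_t$ be the norm of the matrix subtracted at step $t$, and put $b_t=\Gamma+\sum_{i<t}\Delta_i$. Then $e_{t+1}=e_t-\Delta_t^2$. Each subtracted matrix has rank one or is $\mu$-sparse, so Lemma~\ref{lem:split} with $k=1$ gives $e_t\le\Delta_tb_t$. While $e_t>0$, it follows that
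\[
e_{t+1}b_{t+1}=e_tb_t\Big(1-\frac{\Delta_t^2}{e_t}\Big)\Big(1+\frac{\Delta_t}{b_t}\Big)\le e_tb_t.
\]
Thus $e_tb_t\le\Gamma$ and $\Delta_t\ge e_t^2/\Gamma$. As long as $e_{t+1}>0$, this yields $e_{t+1}^{-3}-e_t^{-3}\ge\Gamma^{-2}$. Hence $e_t^3\le\Gamma^2/t$.
\end{proof}

On the matrices of Theorem~\ref{thm:rtrust} we have $\kappa=1$. The modified algorithm therefore reaches $10\%$ error at cost $O(n^{7/4})$.

\subsection{R2-Trust}

R2-Trust differs from R-Trust in two ways that matter here. Its residual is always orthogonal to $L$, and its sparse score includes the residual on the old support. Together, these facts let us control the size of $S$.

\begin{theorem}[a dimension-free guarantee]\label{thm:upper}
Let $A\neq0$, let $(S^*,L^*)$ be any pair with parameters~\eqref{eq:comparator}, and let $0<\epsilon<1$. R2-Trust with exact projections and batch size $k$ reaches
\[
\|A-S-L\|^2\le\eta^2+\epsilon^2\|A\|^2
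\]
at cost at most
\[
k\mu+8\kappa^2\,(C^*+2k\mu)\,\frac{5+2\ln(1/\epsilon)}{\epsilon^2}.
\]
\end{theorem}

\begin{proof}
Normalize $\|A\|=1$, and let $\Gamma$ be as in Lemma~\ref{lem:split}. At iteration $t$, put
\[
g_t=\|R_t\|^2-\eta^2,\qquad \Delta_t=\max\big\{\|\cP_{\tilde\Omega_t}(R_t)\|,\ \|[R_t]_k\|\big\}.
\]
Recomputing $L$ cannot increase the error, so $\Delta_t^2\le g_t-g_{t+1}$ after either kind of step.

Since $L_t$ is a truncated SVD of $A-S_t$, we have $\langle R_t,L_t\rangle=0$. Lemma~\ref{lem:split} now gives
\begin{equation}\label{eq:key}
\langle R_t,S_t\rangle=\langle R_t,A\rangle-\|R_t\|^2\le\Gamma\Delta_t+\eta\|R_t\|-\|R_t\|^2\le\Gamma\Delta_t-\frac{g_t}2.
\end{equation}
Also, $S_t$ is supported in $\tilde\Omega_t$, so $|\langle R_t,S_t\rangle|\le\Delta_t\|S_t\|$. Therefore
\begin{equation}\label{eq:progress}
g_t\le2\Delta_t\,(\Gamma+\|S_t\|).
\end{equation}

Suppose that $g_T>\epsilon^2$ for some $T\ge1$, and let $t<T$. A low-rank step leaves $S$ unchanged. For a sparse step, \eqref{eq:key} and the inequality $2\Gamma\Delta_t\le g_t+\Gamma^2\Delta_t^2/g_t$ give
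\[
\|S_{t+1}\|^2-\|S_t\|^2=2\langle R_t,S_t\rangle+\Delta_t^2\le\Gamma^2\frac{\Delta_t^2}{g_t}+\Delta_t^2\le\Gamma^2\ln\frac{g_t}{g_{t+1}}+g_t-g_{t+1}.
\]
The right-hand side telescopes. We have $g_0\le1$. Moreover, \eqref{eq:progress} at $t=0$ gives $g_0\le2\Gamma\sqrt{g_0}$, that is, $g_0\le4\Gamma^2$. Hence
\[
\|S_t\|^2\le\Gamma^2\big(4+2\ln(1/\epsilon)\big)\qquad\text{for all }t\le T.
\]

Substituting into~\eqref{eq:progress} gives $\Delta_t^2\ge g_t^2/Z$, where $Z=8\Gamma^2(5+2\ln(1/\epsilon))$. Consequently,
\[
\frac1{g_{t+1}}-\frac1{g_t}\ge\frac{\Delta_t^2}{g_t^2}\ge\frac1Z\qquad\text{for all }t<T,
\]
and so $T\le Z/\epsilon^2$. The target is thus reached within $1+Z/\epsilon^2$ iterations, each of which costs at most $k\mu$.
\end{proof}

The next theorem shows that the exponent $2$ cannot be lowered. Its input needs no low-rank component at all.

\begin{theorem}[tightness on sparse inputs]\label{thm:lower}
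Let $k\ge1$ and $0<\epsilon\le1/4$. There is a nonnegative square matrix $A$, of order at most $k^4\epsilon^{-20}$ and with $\|A\|_0\ge k\mu$, on which R2-Trust with exact projections and batch size $k$ needs cost at least
\[
\frac{\|A\|_0}{24\,\epsilon^2}
\]
to reach error $\epsilon\|A\|$. For $k=1$, the same holds for R-Trust, with or without re-zeroing.
\end{theorem}

\begin{proof}
Let $Q=2^\ell$ be the largest power of two with $Q\le1/(3\epsilon^2)$. Then $Q\ge4$ and $Q>1/(6\epsilon^2)$. Put $d=2\ell+\lceil\log_2k\rceil$ and $D=4d$. Since $2^\ell e^{-d/2}\le(2/e)^\ell<1$, Lemma~\ref{lem:code} applies with $\cU=\{0,\one\}$. It gives a space $\cC$ of size $Q$ with
\[
r_\one=N,\qquad r_c\le N/(kQ^2)\quad\text{for }c\ne\one.
\]
Take $\cB=\cC$, so that $M=QN$. Let $A$ be the matrix
\[
\Lambda E_\cC=\frac1Q\sum_{c\in\cC}G_c,
\]
padded with zeros to order $n=NQ^2/4\ge M$. Then $\mu=M^2/(2N)$ and $n\le4k^4Q^{10}\le k^4\epsilon^{-20}$. By Lemma~\ref{lem:mask}, $\|A\|_0=M^2/Q\ge k\mu$ and $\|A\|^2\le1.01M^2/Q$.

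By Lemma~\ref{lem:svd}, each piece with $c\ne\one$ has squared singular value at least $2k\mu$. Each of the $N$ pieces with $c=\one$ has squared singular value between $2\mu/Q^2$ and $2.02\mu/Q^2$.

Suppose that all steps so far were low-rank and that the stored rank is at most $N/2$. Then $\Omega=\emptyset$, and $R$ is a sum of pieces. At least $N/2\ge k$ of these have $c=\one$. If some piece with $c\ne\one$ remains, Lemma~\ref{lem:svd}(c) gives
\[
\|\cP_{k\mu}(R)\|^2\le1.01\,k\mu<2k\mu\le\|[R]_k\|^2.
\]
If none remains, then $R$ consists of rows of $G_\one/Q$, and
\[
\|\cP_{k\mu}(R)\|^2\le1.01\,k\mu/Q^2<2k\mu/Q^2\le\|[R]_k\|^2.
\]
In both cases the next step is again low-rank. In addition,
\[
\|R\|^2\ge\frac N2\cdot\frac{2\mu}{Q^2}=\frac{M^2}{2Q^2}\ge\frac{\|A\|^2}{2.02\,Q}>\epsilon^2\|A\|^2.
\]
So the target is not reached until the stored rank exceeds $N/2$. The cost then exceeds $\mu N/2=Q\|A\|_0/4>\|A\|_0/(24\epsilon^2)$.
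\end{proof}

\begin{corollary}\label{cor:exponent}
Fix $k\ge1$ and $\kappa_0\ge1$, and let $0<\epsilon\le1/4$. Consider all inputs with an exact embedding satisfying $\kappa\le\kappa_0$ and $C^*\ge k\mu$. The worst-case cost of R2-Trust with exact projections at relative error $\epsilon$, divided by $C^*$, is $\Omega(\epsilon^{-2})$ and $O(\kappa_0^2\,\epsilon^{-2}\log(1/\epsilon))$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:upper} with $\eta=0$, and Theorem~\ref{thm:lower} with $(S^*,L^*)=(A,0)$.
\end{proof}

\begin{remark}
The run in Theorem~\ref{thm:lower} is the truncated SVD, which is already optimal for its rank and its empty support. More thorough refitting would therefore not help; the loss comes from the rule that chooses between the two kinds of step. At the $2\%$ target used in the experiments of~\cite{TJZ}, the proof takes $Q=512$ and gives a factor of at least $128$.
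\end{remark}

\subsection{Embeddings with large components}

It remains to ask whether Theorem~\ref{thm:upper} needs the factor $\kappa^2$. On a Hadamard matrix, no single step removes more than a $2/n$ fraction of the squared norm \cite[Example~4.11]{TJZ}. Solving~\eqref{eq:indicator} for its term of highest rank shows that such a matrix can still be cheap.

\begin{proposition}\label{prop:hadamard}
Let $n=2^D$, and let $H(x,y)=(-1)^{x\cdot y}$ for $x,y\in\F^D$. Then $H=S^*+L^*$ with
\[
\cost(S^*,L^*)\le3n^{\log_412}\le3n^{1.793}.
\]
\end{proposition}

\begin{proof}
For $c\in\F^D$, let $H_c(x,y)=(-1)^{c\cdot(x\circ y)}$. This matrix has rank $2^{|c|}$, and $H_\one=H$. Choose $c_1,\dots,c_\ell\in\F^D$ independently and uniformly, and set
\[
S^*=\sum_{\xi\in\F^\ell}H_{\one+\sum_i\xi_ic_i},\qquad L^*=H-S^*.
\]
The matrix $-L^*$ is the sum of the $2^\ell-1$ terms with $\xi\ne0$. Each of these has a uniform index, and hence expected rank $(3/2)^D$. On the other hand,
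\[
S^*(x,y)=H(x,y)\prod_{i=1}^\ell\big(1+(-1)^{c_i\cdot(x\circ y)}\big).
\]
This entry is nonzero with probability $2^{-\ell}$, except at the $3^D$ positions where $x\circ y=0$. Therefore
\[
\mathbb{E}\cost(S^*,L^*)\le3^D+2^{-\ell}4^D+2(2^\ell-1)3^D\le2^{-\ell}4^D+2^{\ell+1}3^D.
\]
Choose $\ell$ so that $2^\ell=s\,(4/3)^{D/2}$ with $1/2<s\le1$. The bound becomes $(1/s+2s)\,12^{D/2}\le3n^{\log_412}$, and some choice of the $c_i$ does at least as well.
\end{proof}

\begin{example}\label{ex:hadamard}
Let $A$ be $H$ with row $x$ multiplied by $\delta_x$. It still has an exact embedding of cost at most $3n^{1.793}$. Run R-Trust, or R2-Trust with $k\le n/4$.

Suppose that the residual consists of at least $n/2$ rows of $A$. These rows are orthogonal, so $\|[R]_k\|^2\le1.01\,kn$. A sparse step removes the $2k$ heaviest rows and gains at least $2kn$, so it is chosen. Meanwhile $\|R\|^2\ge\|A\|^2/2.02$. Both algorithms thus store at least $n^2/2$ values before reaching error $\|A\|/2$. This is $\Omega(n^{0.207})$ times the cost of the exact embedding. Hence no dimension-free bound for R2-Trust can be uniform in $\kappa$.
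\end{example}

\section{Conclusion}\label{sec:conclusion}

We compared complete runs of greedy SLME algorithms with the Pareto frontier. For R-Trust, nonnegativity and perfect incoherence do not prevent a polynomial gap at constant error, and re-zeroing is the cause. For R2-Trust with exact projections, the overhead against embeddings with bounded components is $\epsilon^{-2}$ up to a logarithmic factor. Against unrestricted embeddings, both algorithms have a polynomial gap. These results give a theoretical reason to prefer the rectified algorithm. They also suggest comparing its output with plain thresholding, which can be far cheaper.

Three questions remain. We do not know whether the logarithm in Theorem~\ref{thm:upper} is necessary. We have not shown that the exponents $1/12$ in Theorem~\ref{thm:rtrust} and $0.207$ in Example~\ref{ex:hadamard} are the largest possible. Finally, extending the guarantee to R3-Trust would require control of its randomized projections, in particular when it recomputes the low-rank part.

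\end{document}
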